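\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Optimal Accuracy and Sample Complexity of\\ Pareto Set Identification With Contaminated Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Pareto set identification (PSI) with $K$ arms and $M$ objectives when an adversary replaces each observation with probability $\epsilon$, and a known function $R$ bounds the spread of the reward quantiles around the median. The existing guarantee, due to Korkmaz et al., has accuracy $2D+\alpha$ and coverage $2D$, where $D$ is the worst-case bias of the sample median. For every $R$, and for oblivious, prescient and malicious adversaries, we determine exactly which pairs of accuracy $a$ and coverage $c$ are attainable. The best accuracy is an infimal convolution of $R$, and it can be as small as $D$. For $M\ge2$ and $c\le a$, we show that the minimax sample complexity is $\Theta(K\eta^{-2}\log(KM/\delta))$ for an explicit margin $\eta$. Our algorithm also adapts to the gaps. For the original target, its bound is never worse than the earlier one beyond an absolute constant. It replaces the gap $\Delta_i-4D$ by the optimal $\Delta_i-2D$, and it assigns gaps to the Pareto optimal arms as well. For subgaussian rewards and $\epsilon\le1/5$, it removes the factor $\alpha^{-2}$ altogether.
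\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a learner chooses repeatedly among arms with unknown reward distributions and sees only the outcome of the chosen arm. In pure exploration, it must name the good arms after as few pulls as possible. When the outcomes are user ratings, sensor readings or patient records, some of them will be wrong by arbitrary amounts. Following \citet{huber64}, \citet{abm} model this by letting an adversary replace each sample with a fixed probability. They rank the arms by their medians and give nearly matching bounds for best arm identification. \citet{mukherjee} study the same question for means.

In a multi-objective MAB (MO-MAB), rewards are vectors and the learner seeks the arms that no other arm dominates. Without contamination, \citet{auer} solve this problem by adaptive elimination. \citet{kone} improve the dependence on the gaps inside the logarithm and allow separate tolerances for accuracy and coverage. \citet{ararat} treat orders defined by cones, and \citet{crepon} and \citet{xue} give algorithms that are optimal as the error probability $\delta$ tends to zero. These methods rely on sample means, which arbitrary contamination destroys.

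\citet{korkmaz} combine the two settings, and their paper is the closest to ours. Their algorithm R-PSI returns arms that are within $2D+\alpha$ of the Pareto front and that cover every Pareto optimal arm within $2D$. Their Theorem~1 bounds its sample complexity by a constant times
\begin{equation}\label{eq:old}
\beta\sum_{i=1}^K\tau_{(x_i)}\log\frac{KM\tau_{(x_i)}}{\delta},
\qquad x_i=\max\{\alpha,\Delta_i-4D\}.
\end{equation}
Here $\Delta_i$ is the suboptimality gap of arm $i$, and $\beta\tau_{(x)}$ is the sample size at which the statistical error of a median is of order $x$. Section~\ref{sec:form} gives the definitions.

\begin{table}[t]
\centering\small
\caption{Comparison with the related work. The width $W$ is defined in Section~\ref{sec:bias}.}\label{tab:cmp}
\begin{tabular}{lcccc}
\toprule
Work & Setting & Adversary & Limiting accuracy & Gap of a dominated arm\\
\midrule
\citet{auer} & MO-MAB & None & $0$ & $\Delta_i$\\
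\citet{kone} & MO-MAB & None & $0$ & $\Delta_i$\\
\citet{abm} & MAB & All three & $2D$ & $\Delta_i-2D$\\
\citet{korkmaz} & MO-MAB & All three & $2D$ & $\Delta_i-4D$\\
\midrule
This work & MO-MAB & All three & $W$ (optimal) & $\Delta_i-W$ at coverage $W$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution and Comparison with Related Works}

We improve both the guarantee and the sample complexity in that theorem, using the same prior knowledge. Table~\ref{tab:cmp} gives a summary.
\begin{itemize}
\item We find all attainable pairs $(a,c)$ of accuracy and coverage (Theorem~\ref{thm:minimax}). Up to the boundary, which we also settle, they are those with $a\ge W$ and $a+c\ge2W$. For continuous $R$, the width $W$ lies between $D$ and $2D$.
\item We determine the minimax sample complexity up to constants, including the logarithmic factor, for every $R$, every $M\ge2$ and every attainable pair with $c\le a$ (Theorem~\ref{thm:minimax}).
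\item We prove a gap-dependent upper bound (Theorem~\ref{thm:upper}) that improves \eqref{eq:old} term by term (Corollary~\ref{cor:pareto}). We prove lower bounds for every list of gaps and for every configuration of medians (Theorem~\ref{thm:gaps}).
\item For $\sigma$-subgaussian rewards, we show that the best accuracy is $2\sigma(1+O(\epsilon))$, whereas the earlier guarantee exceeds $4.7\sigma$. For $\epsilon\le1/5$ we meet the earlier guarantee, even with $\alpha=0$, from $O(K\log(KM/\delta))$ samples (Corollary~\ref{cor:subg}).
\end{itemize}

Two changes give the upper bounds. We estimate a median by a shifted sample quantile whose level is chosen from $R$. We also allow a Pareto optimal arm to be eliminated once another arm covers it. R-PSI avoids this because biases can add up along a chain of eliminations \citep[Remark~4]{abm}. We prevent that by comparing lower confidence bounds that never decrease.

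Several ingredients come from earlier work. The principle that a total variation modulus limits robust estimation is due to \citet{donoho} and \citet{cgr}; our $W$ evaluates this modulus for the class at hand. Bounds on quantiles under contamination go back to \citet{horowitz}, and the link between fixed-width intervals and least favorable pairs to \citet{huber68}. The alternation of elimination and acceptance, and the use of gaps for optimal arms, follow \citet{auer}. \citet{zuluaga} intersect confidence regions over time, and \citet{karnin} use geometric epochs with fresh samples. Logarithmic and entropy terms in lower bounds for uncontaminated bandits are studied by \citet{simchowitz} and \citet{clq}.

\subsection{Organization}

Sections~\ref{sec:not} and~\ref{sec:form} set up the notation and the problem. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:num} evaluates the guarantees numerically, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

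\section{Notation}\label{sec:not}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and we identify a distribution with its distribution function $F$. Its left and right quantiles are $Q_{L,F}(p)=\inf\{x:F(x)\ge p\}$ and $Q_{R,F}(p)=\inf\{x:F(x)>p\}$. Its medians form the interval $[Q_{L,F}(1/2),Q_{R,F}(1/2)]$.

For vectors, $x\preceq y$ means that $x^d\le y^d$ in every coordinate $d$. A scalar that is added to or compared with a vector acts on each coordinate. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Problem Formulation}\label{sec:form}

There are $K\ge2$ arms and $M\ge1$ objectives. In round $n$, arm $i$ has reward $Y_{i,n}^d\sim F_i^d$ in objective $d$. A learner that pulls arm $i$ observes
\[
\tilde Y_{i,n}^d=(1-B_{i,n}^d)Y_{i,n}^d+B_{i,n}^dZ_{i,n}^d,\qquad d\in[M].
\]
Here $B_{i,n}^d$ is Bernoulli with parameter $\epsilon\in(0,1/2)$, and the adversary supplies $Z_{i,n}^d$. The arrays $(Y_{i,n}^d,B_{i,n}^d)_{i,d}$ are independent across rounds. Within a round, arms and objectives may be dependent.

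Let $m_i^d$ be the midpoint of the median interval of $F_i^d$. The Pareto set $P^*$ consists of the arms $i$ for which no $j$ has $m_i\preceq m_j$ and $m_i\ne m_j$. The learner stops after $N$ pulls and returns a set $P$.

\subsection{Adversarial Contamination Models}

We use the three models of \citet{abm} and \citet{korkmaz}.

\emph{Oblivious adversary:} Each $B_{i,n}^d$ is independent of $Y_{i,n}^d$, and the arrays $(Y_{i,n}^d,B_{i,n}^d,Z_{i,n}^d)_{i,d}$ are independent across rounds. The law of $Z_{i,n}^d$ may change with $n$.

\emph{Prescient adversary:} Each $B_{i,n}^d$ is independent of $Y_{i,n}^d$, but $Z_{i,n}^d$ may depend on all rewards, indicators and replacements, including future ones.

\emph{Malicious adversary:} This adversary is prescient and may also couple $B_{i,n}^d$ with $Y_{i,n}^d$.

Put $h=\epsilon/(2(1-\epsilon))$ and $\lambda=1-\epsilon$ for the first two adversaries. Put $h=\epsilon$ and $\lambda=1$ for the third.

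\subsection{Unavoidable Width and Quantile Concentration}\label{sec:bias}

\begin{defn}[\citealp{abm}]
Let $\bar t\in(0,1/2)$ and let $R:[0,\bar t]\to[0,\infty)$ be nondecreasing. A distribution $F$ belongs to $C_{R,\bar t}$ if, for every median $m$ of $F$ and every $t\in[0,\bar t]$,
\[
Q_{R,F}(\tfrac12+t)\le m+R(t)\quad\text{and}\quad Q_{L,F}(\tfrac12-t)\ge m-R(t).
\]
\end{defn}

An \emph{instance} consists of rewards with all $F_i^d\in C_{R,\bar t}$ and an adversary of the given type. As in \citet{korkmaz}, the learner knows $R$, $\bar t$, $\epsilon$ and the type, and $h<\bar t$. The quantities in \eqref{eq:old} are
\[
D=R(h),\qquad\beta=(\bar t-h)^{-2},\qquad
\tau_{(x)}=\inf\big\{\tau\in\{1,2,\dots\}:R(h+1/\sqrt{\beta\tau})-D\le x/5\big\}.
\]

The sample median can be biased by $D$ in either direction, so it locates $m$ in an interval of width $2D$. Another sample quantile divides the error unequally between the two directions, and the total can be smaller. The next definition takes the best division.

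\begin{defn}\label{def:eta}
Let $R_\circ(0)=0$ and $R_\circ(t)=R(t)$ for $t>0$. Call $(s,t)\in[0,\bar t]^2$ \emph{feasible for} $w\ge0$ if $R_\circ(s)+R_\circ(t)\le w$. Define
\[
\psi(w)=\sup\{s+t:(s,t)\text{ is feasible for }w\},\qquad
\eta(w)=\psi(w)-2h,\qquad W=\inf\{w:\eta(w)>0\}.
\]
We call $\eta(w)$ the \emph{margin} and $W$ the \emph{unavoidable width}.
\end{defn}

\begin{lem}\label{lem:eta}
The margin is nondecreasing and right-continuous, and it equals $\bar\eta:=2(\bar t-h)$ for $w\ge2R(\bar t)$. If $R$ is continuous, then the following hold.
\begin{enumerate}
\item[(i)] $D\le W\le2D$, and $W=2D$ if $R$ is convex with $R(0)=0$.
\item[(ii)] If $2h<\bar t$, then $W\le R(2h)$, with equality if $R$ is concave.
\end{enumerate}
\end{lem}

For example, if $2h<\bar t$ and $R(t)=bt^p$ with $0<p\le1$, then $W=2^pD$. If $2h<\bar t$ and $R$ is constant, then $W=D$.

Suppose that $\eta(w)\ge\theta>0$. Choose $(s,t)$ feasible for $w$ with $s+t-2h\ge\theta/2$. Given $n$ observations with order statistics $\tilde Y_{(1)}\le\dots\le\tilde Y_{(n)}$, define
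\begin{equation}\label{eq:est}
\hat L=\tilde Y_{(\lceil qn\rceil)}-R_\circ(s),\qquad q=\tfrac12+\tfrac\lambda2(s-t).
\end{equation}

\begin{lem}\label{lem:est}
Fix an arm $i$, an objective $d$ and a set of $n$ rounds. There is an event of probability at least $1-2e^{-n\theta^2/32}$, determined by the corresponding rewards and indicators, on which $m_i^d-w\le\hat L\le m_i^d$ for every choice of the replacements.
\end{lem}

\subsection{Multi-objective Suboptimality Gap}

Let $\mu(i,j)=\min_d(m_j^d-m_i^d)$. The suboptimality gap is $\Delta_i=\max_{j\in[K]}\mu(i,j)\ge0$. This agrees with the definition of \citet{korkmaz}, since every arm is weakly dominated by an arm of $P^*$. It vanishes on $P^*$, so we also use a symmetric variant of the gaps of \citet{auer}.

\begin{defn}
Let $\rho_{ij}=\min\{-\mu(i,j),-\mu(j,i)\}$ and $\Gamma_i=\min_{j\ne i}\max\{\Delta_i,\Delta_j,\rho_{ij}\}$.
\end{defn}

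A pair of arms is easy to settle if one of them is clearly dominated, or if each clearly beats the other in some objective. The gap $\Gamma_i$ measures the hardest pair that contains $i$. We always have $\Gamma_i\ge\Delta_i$, and by symmetry the two smallest $\Gamma_i$ are equal.

\subsection{Pareto Accuracy}

We keep the two tolerances separate, as \citet{kone} do without contamination.

\begin{defn}
For $a,c\ge0$, a set $P$ is \emph{$(a,c)$-accurate} if it has both of the following properties.
\begin{enumerate}
\item Accuracy: $\Delta_i\le a$ for every $i\in P$.
\item Coverage: for every $p\in P^*$ there is $i\in P$ with $m_p-m_i\preceq c$.
\end{enumerate}
An algorithm is \emph{$(a,c,\delta)$-PAC} if it returns such a set with probability at least $1-\delta$ on every instance.
\end{defn}

Pareto accuracy in the sense of \citet{korkmaz} is the case $(a,c)=(2D+\alpha,2D)$.

An algorithm \emph{stops within $n$} on an instance if $\Pb(N\le n)\ge19/20$. Let $N^*(a,c,\delta)$ be the least $n$ such that some $(a,c,\delta)$-PAC algorithm, possibly randomized, stops within $n$ on every instance. It is infinite if there is no such $n$. By Markov's inequality, our lower bounds on $n$ also apply to $\Ex N$, up to a factor of $20$.

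\section{A Robust Learning Algorithm}\label{sec:alg}

Algorithm~\ref{alg}, which we call Quantile PSI (Q-PSI), takes $0\le c\le a$ such that
\[
\eta_*:=\eta(w_*)>0,\qquad\text{where }w_*:=(a+c)/2.
\]
Let $\bar r$ be the largest integer with $2^{\bar r-1}\eta_*\le\bar\eta$. For each epoch $r\in[\bar r]$, put
\[
\theta_r=2^{\bar r-r}\eta_*,\qquad w_r=\min\{w\ge w_*:\eta(w)\ge\theta_r\},\qquad
u_r=\min\{r,\bar r+1-r\},\qquad\delta_r=\frac{\delta}{4u_r^2}.
\]
The minimum exists by Lemma~\ref{lem:eta}. We have $\sum_r\delta_r\le\delta$, and $w_r>w_{\bar r}=w_*\ge c$ for $r<\bar r$.

Let $S_r$ be the set of undecided arms at the start of epoch $r$. Each of them is pulled
\[
n_r=\big\lceil32\,\theta_r^{-2}\log(8Mk_r^2/\delta_r)\big\rceil
\]
times, where $k_r=|S_r|$ for the oblivious adversary and $k_r=K$ for the other two.

\begin{algorithm}[h]
\caption{Q-PSI}\label{alg}
\begin{algorithmic}[1]
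\State \textbf{Input:} $a,c,\delta,\epsilon,\bar t,R$
\State \textbf{Initialize:} $S=[K]$, $P=\emptyset$, and $L_i^d=-\infty$ for all $i,d$
\For{$r=1,\dots,\bar r$}
\State \textbf{Sampling:} Make and discard pulls until the total number of pulls is a multiple of $n_r$.
\For{$i\in S$}
\State Pull arm $i$ in $n_r$ consecutive rounds.
\State For each $d$, compute $\hat L_{i,r}^d$ from these pulls by \eqref{eq:est} with $(w,\theta)=(w_r,\theta_r)$.
\State For each $d$, set $L_i^d\gets\max\{L_i^d,\hat L_{i,r}^d\}$.
\EndFor
\State \textbf{Elimination:} While some distinct $i,j\in S$ satisfy $L_i+w_r-c\preceq L_j$, delete one such $i$ from $S$.
\State \textbf{if} $r=\bar r$ \textbf{then return} $P\cup S$
\State \textbf{Identification:} Let $O$ be the set of $i\in S$ such that, for every $j\in S\setminus\{i\}$,
\Statex \hspace{2.5cm}$\max_d(L_i^d-L_j^d)\ge w_r-c$\quad and\quad$\max_d(L_j^d-L_i^d)\ge w_r-c$.
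\State $P\gets P\cup O$ and $S\gets S\setminus O$
\State \textbf{if} $S=\emptyset$ \textbf{then return} $P$
\EndFor
\end{algorithmic}
\end{algorithm}

When $j$ eliminates $i$, the vector $L_j$ certifies that $j$ covers $i$ within $c$. An arm that later eliminates $j$ has a lower bound at least as large, so it inherits the certificate with no loss.

The discarded pulls count toward $N$. They are there because an adversary that sees the future can influence the rounds in which an arm is sampled. Aligning the batches leaves it only $O(K)$ choices per epoch.

\section{Accuracy and Sample Complexity Analysis}\label{sec:main}

\subsection{Good Event}

\begin{lem}\label{lem:good}
Let $E$ be the event that $m_i^d-w_r\le\hat L_{i,r}^d\le m_i^d$ for every epoch $r$ that is run, every $i\in S_r$ and every $d$. Then $\Pb(E)\ge1-\delta$.
\end{lem}

\subsection{Main Results}

All results in this section hold for each of the three adversaries. The theorems require no continuity or convexity of $R$.

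\begin{thm}\label{thm:upper}
Let $\delta\in(0,1)$, $0\le c\le a$ and $\eta_*>0$. Label the arms so that $\Gamma_1\le\dots\le\Gamma_K$, and put
\[
g_i=\frac{\max\{\Gamma_i,a\}+c}{2},\qquad
\ell_i=2+\log_2\min\Big\{\frac{\bar\eta}{\eta(g_i)},\frac{\eta(g_i)}{\eta_*}\Big\}.
\]
Let $\kappa_i=i$ for the oblivious adversary and $\kappa_i=K$ otherwise. On $E$, Q-PSI returns an $(a,c)$-accurate set and
\begin{equation}\label{eq:new}
N\le C\sum_{i=1}^K\frac{1}{\eta(g_i)^2}\log\frac{\kappa_iM\ell_i}{\delta}.
\end{equation}
On every outcome, $N\le CK\eta_*^{-2}\log(KM/\delta)$.
\end{thm}

The next theorem shows that the hypothesis $\eta_*>0$ and the worst-case bound are both optimal. Below, $c_0>0$ depends only on $\bar t$. It is an absolute constant whenever all margins in the bound are at most $1/16$.

\begin{thm}\label{thm:minimax}
Let $0<\delta\le1/20$ and $a,c\ge0$.
\begin{enumerate}
\item[(i)] $N^*(a,c,\delta)$ is finite if and only if $\eta\big(\min\{a,(a+c)/2\}\big)>0$. In particular, it is finite if $a>W$ and $a+c>2W$, and infinite if $a<W$ or $a+c<2W$.
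\item[(ii)] If $M\ge2$, $c\le a$ and $\eta_*=\eta((a+c)/2)>0$, then
\[
c_0\,\frac{K}{\eta_*^2}\log\frac{KM}{\delta}\le N^*(a,c,\delta)\le C\,\frac{K}{\eta_*^2}\log\frac{KM}{\delta}.
\]
\end{enumerate}
\end{thm}

Thus the best accuracy is $W$, and it rises to $2W$ if every Pareto optimal median vector must be returned. The argument for the limit $2D$ in \citet[Lemma~3]{korkmaz} concerns comparisons of sample medians. By Lemma~\ref{lem:eta}, that limit applies to all algorithms when $R$ is linear, but not for general $R$.

We turn to the dependence on the gaps.

\begin{thm}\label{thm:gaps}
Let $0<\delta\le1/20$, $0\le c\le a$ and $\eta_*>0$.
\begin{enumerate}
\item[(i)] Let $M\ge2$ and $a\le\gamma_1=\gamma_2\le\dots\le\gamma_K$. If an $(a,c,\delta)$-PAC algorithm stops within $n$ on every instance whose sorted gaps satisfy $\Gamma_i\ge\gamma_i$ for all $i$, then
\[
n\ge c_0\sum_{i=1}^K\bigg(\frac{\log(M/\delta)}{\eta((\gamma_i+c)/2)^2}+\frac{\log i}{\eta(\gamma_i)^2}\bigg).
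\]
\item[(ii)] Let $M\ge1$. For any $m_1,\dots,m_K\in\mathbb R^M$, there is an instance with these medians on which an $(a,c,\delta)$-PAC algorithm can stop within $n$ only if
\[
n\ge c_0\sum_{i:\Delta_i>a}\frac{\log(1/\delta)}{\eta(\Delta_i+c-W)^2}.
\]
\end{enumerate}
\end{thm}

We now specialize to the target of \citet{korkmaz}. Write $\Gamma_i^\alpha=\max\{\alpha,\Gamma_i-2D\}$.

\begin{cor}\label{cor:pareto}
Let $\alpha>0$ and $\tau_{(\alpha)}<\infty$. With probability at least $1-\delta$, Q-PSI returns a $(2D+\alpha,2D)$-accurate set and
\[
N\le C\beta\sum_{i=1}^K\tau_{(\Gamma_i^\alpha)}\log\frac{\kappa_iM\big(2+\log_2\tau_{(\Gamma_i^\alpha)}\big)}{\delta}.
\]
\end{cor}

Since $\Gamma_i^\alpha\ge\max\{\alpha,\Delta_i-4D\}$, each term is at most a constant times the corresponding term of \eqref{eq:old}.

For $\sigma$-subgaussian rewards, \citet[Example~1]{korkmaz} show that one may take any $\bar t<1/2$ and
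\[
R_{\rm sg}(t)=\sigma\sqrt2\Big(\sqrt{\log\tfrac1{1/2-t}}+\sqrt{\log2}\Big).
\]
Their bound is then of order $K\sigma^2\alpha^{-2}$ times a logarithm, and $2D\ge2R_{\rm sg}(0)>4.7\sigma$.

\begin{cor}\label{cor:subg}
\begin{enumerate}
\item[(i)] Let $R=R_{\rm sg}$, $\bar t=0.49$ and $h\le1/5$. Then Q-PSI is $(2D,2D,\delta)$-PAC and always uses at most $CK\log(KM/\delta)$ pulls.
\item[(ii)] Let $h<1/4$ and $a>2\sigma\sqrt{(1-2h)/(1-4h)}$. With a suitable $R$, Q-PSI is $(a,a,\delta)$-PAC for all rewards of variance at most $\sigma^2$, and hence for $\sigma$-subgaussian rewards. If $a<2\sigma$ and $\delta<1/2$, no algorithm is $(a,c,\delta)$-PAC for $\sigma$-subgaussian rewards, for any $c$.
\end{enumerate}
\end{cor}

A linear $R$ applies when the reward densities are bounded below near their medians, as for Gaussian rewards.

\begin{cor}\label{cor:lin}
Let $R(t)=bt$ with $b>0$, and let $\alpha>0$. With probability at least $1-\delta$, Q-PSI returns a $(2D+\alpha,2D)$-accurate set and
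\[
N\le C\sum_{i=1}^K\Big(\beta+\frac{b^2}{(\Gamma_i^\alpha)^2}\Big)\log\frac{\kappa_iM\ell_i}{\delta}.
\]
\end{cor}

For example, suppose that one arm is Pareto optimal and all others have $\Delta_i=3D$. This bound stays bounded as $\alpha\to0$, while \eqref{eq:old} grows at least as fast as $Kb^2/\alpha^2$.

\begin{rem}[Tightness]
For $M\ge2$ and every $R$, Theorem~\ref{thm:gaps}(i) matches \eqref{eq:new} except for the factor $\kappa_i\ell_i$ inside the logarithm.

In the setting of Corollary~\ref{cor:lin}, we have $c=W=2D$ and $\eta(2D+x)=\min\{x/b,\bar\eta\}$. Hence $\eta(\gamma_i)\le2\eta((\gamma_i+c)/2)$, so $\log i$ is necessary too. For the oblivious adversary only the iterated logarithm $\log\ell_i$ is then unmatched. Moreover, for every configuration of medians, Theorem~\ref{thm:gaps}(ii) gives
\[
n\ge c_0\sum_{i:\Delta_i>2D+\alpha}\frac{b^2\log(1/\delta)}{(\Delta_i-2D)^2}.
\]
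So the offset $2D$ cannot be reduced. The lower bounds of Theorems~\ref{thm:minimax} and~\ref{thm:gaps} concern algorithms that are correct on all of $C_{R,\bar t}$; a smaller family of distributions may be easier.
\end{rem}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:num} compares the limiting accuracies for subgaussian rewards under an oblivious or prescient adversary. The entries are evaluations of the formulas above; we ran no simulations. The middle column isolates the gain from the new estimator, since it keeps the function $R_{\rm sg}$. The last column also uses the variance bound of Corollary~\ref{cor:subg}(ii).

\begin{table}[h]
\centering\small
\caption{Guaranteed limiting accuracy in units of $\sigma$. No algorithm can go below $2$.}\label{tab:num}
\begin{tabular}{cccc}
\toprule
$\epsilon$ & R-PSI: $2R_{\rm sg}(h)$ & Q-PSI: $R_{\rm sg}(2h)$ & Q-PSI: Corollary~\ref{cor:subg}(ii)\\
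\midrule
0.05 & 4.80 & 2.45 & 2.06\\
0.10 & 4.90 & 2.55 & 2.14\\
0.20 & 5.16 & 2.84 & 2.45\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

The margin $\eta$ governs PSI under contamination. Its sign decides whether a pair of tolerances is attainable, and its inverse square gives the cost per arm. Q-PSI attains both limits and adapts to the gaps. Our gap-dependent bounds still differ inside the logarithm. For $M=1$, and for $c>a$, we have determined the attainable tolerances but not the minimax rate. It would also be useful to know how much of the gain from $2D$ to $W$ remains when $R$ or $\epsilon$ is unknown.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:eta}}

Monotonicity and the value for $w\ge2R(\bar t)$ are immediate. For right-continuity, let $w_k\downarrow w$ and choose $(s_k,t_k)$ feasible for $w_k$ with $s_k+t_k\to\lim_k\psi(w_k)$. Along a subsequence, $(s_k,t_k)\to(s,t)$. For $0<x<1$, we have $xs\le s_k$ and $xt\le t_k$ for all large $k$. Hence $(xs,xt)$ is feasible for $w$. Letting $x\uparrow1$ gives $\psi(w)\ge s+t$, as required.

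Now let $R$ be continuous. By definition, $W=\inf\{R_\circ(s)+R_\circ(t):s+t>2h\}$. One of $s,t$ exceeds $h$, so $W\ge D$. Taking $s=t\downarrow h$ gives $W\le2D$. If $R$ is convex with $R(0)=0$, then $R(s)+R(t)\ge2R((s+t)/2)\ge2D$.

If $2h<\bar t$, taking $t=0$ and $s\downarrow2h$ gives $W\le R(2h)$. If $R$ is concave, then $R_\circ$ is subadditive. Decreasing $s$ and $t$ until their sum is $2h$ then gives $W\ge R(2h)$. \qed

\subsection{Proof of Lemma \ref{lem:est}}

We drop the indices $i,d$. We have
\[
\Pb(Y>m+R_\circ(s))\le\tfrac12-s,\qquad\Pb(Y<m-R_\circ(t))\le\tfrac12-t.
\]
For a positive argument this follows from $F\in C_{R,\bar t}$. For a zero argument it holds because $m$ is a median.

Call a round \emph{high} if $B=1$ or $Y>m+R_\circ(s)$, and \emph{low} if $B=1$ or $Y<m-R_\circ(t)$. A round is high with probability at most $\epsilon+\lambda(\frac12-s)=\frac12-\lambda(s-h)$. This uses the independence of $B$ and $Y$ for the first two adversaries, and a union bound for the third. Likewise, a round is low with probability at most $\frac12-\lambda(t-h)$. These two bounds lie below $1-q$ and $q$, respectively, by
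\[
\tfrac\lambda2(s+t-2h)\ge\theta/8.
\]

By Hoeffding's inequality, with probability at least $1-2e^{-n\theta^2/32}$ there are fewer than $(1-q)n$ high rounds and fewer than $qn$ low rounds. Then at least $\lceil qn\rceil$ observations are at most $m+R_\circ(s)$, and fewer than $\lceil qn\rceil$ are below $m-R_\circ(t)$. So $m-R_\circ(t)\le\tilde Y_{(\lceil qn\rceil)}\le m+R_\circ(s)$. Subtracting $R_\circ(s)$ proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:good}}

For a fixed arm, objective and block of $n_r$ rounds, the event of Lemma~\ref{lem:est} fails with probability at most $\delta_r/(4Mk_r^2)$.

For the oblivious adversary, condition on the observations made before epoch $r$. They determine $S_r$ and the blocks, and later rounds are independent of them. A union bound over $M|S_r|$ estimates gives a failure probability of at most $\delta_r$.

For the other adversaries, the numbers $n_r$ are deterministic. Since $8MK^2/\delta_r\ge128$ and $\delta_{r+1}\le4\delta_r$, the logarithm in $n_{r+1}$ is at least $5/7$ of that in $n_r$. Before rounding, $n_{r+1}$ is therefore at least $20/7$ times $n_r$, and $n_r$ is at least $32$. Hence $n_{r+1}\ge2n_r$.

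It follows that epoch $r$ ends by round $(K+1)\sum_{r'\le r}n_{r'}\le3Kn_r$. Each of its batches is thus one of the blocks $\{kn_r+1,\dots,(k+1)n_r\}$ with $0\le k<3K$. A union bound over all $3K^2M$ choices of block, arm and objective gives a failure probability of at most $\delta_r$. This argument needs independence across rounds only for each arm and objective separately.

Summing over $r$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Assume $E$. After the sampling step of epoch $r$,
\begin{equation}\label{eq:box}
m_i-w_r\preceq L_i\preceq m_i\qquad\text{for all }i\in S.
\end{equation}
We give each arm $p$ a \emph{representative} in $S\cup P$. At first it is $p$ itself. When $j$ eliminates $i$, arm $j$ takes over all arms that $i$ represented.

\begin{lem}\label{lem:rep}
If $j\ne p$ represents $p$, then $m_p-c\preceq L_j$. If $j\in S$ represents $p$ after the sampling step of epoch $r$, then $m_p-w_r\preceq L_j$, whether or not $j=p$.
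\end{lem}

\begin{proof}
The second claim follows from the first, from \eqref{eq:box} and from $w_r\ge c$. We prove the first by induction over the run. Sampling only increases the vectors $L_j$. If $j$ eliminates the representative $i$ of $p$ in epoch $r$, the second claim for $i$ gives $m_p-c\preceq L_i+w_r-c\preceq L_j$.
\end{proof}

\begin{lem}\label{lem:surv}
Let $i\in S$ after the elimination step of epoch $r$.
\begin{enumerate}
\item[(i)] $\Delta_i\le2w_r-c$, and the inequality is strict if $r<\bar r$.
\item[(ii)] If $r<\bar r$ and $i\in O$, then $\Delta_i\le c$.
\item[(iii)] If $r<\bar r$ and $i\notin O$, then $\Gamma_i<2w_r-c$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix an arm $p$ and let $j$ be its current representative.

\emph{Case 1: $j=i$.} Either $p=i$, or $m_p-c\preceq L_i\preceq m_i$. So $\mu(i,p)\le c$.

\emph{Case 2: $j\in P$.} Then $j$ was accepted in an epoch $r'<r$. At that time $i$ was in $S$, and $j$ already represented $p$. By the identification rule and Lemma~\ref{lem:rep}, the values at that time satisfied, for some $d$,
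\begin{equation}\label{eq:sep}
m_i^d\ge L_i^d\ge L_j^d+w_{r'}-c\ge m_p^d-c.
\end{equation}
So $\mu(i,p)\le c$.

\emph{Case 3: $j\in S\setminus\{i\}$.} Since $j$ cannot eliminate $i$, some $d$ satisfies
\[
m_p^d-w_r\le L_j^d<L_i^d+w_r-c\le m_i^d+w_r-c.
\]
So $\mu(i,p)<2w_r-c$. If $i\in O$, then \eqref{eq:sep} holds with $r'=r$ for some $d$, and $\mu(i,p)\le c$.

We have $c\le2w_r-c$, strictly for $r<\bar r$. Maximizing over $p$ proves (i) and (ii).

For (iii), some $j\in S\setminus\{i\}$ violates the identification rule. Suppose that $L_i^d-L_j^d<w_r-c$ for all $d$; the other case is symmetric. By \eqref{eq:box}, $m_i^d-m_j^d<2w_r-c$ for all $d$, so $\rho_{ij}<2w_r-c$. By (i), $\Delta_i$ and $\Delta_j$ obey the same strict bound.
\end{proof}

\emph{Correctness.} All representatives are returned, so Lemma~\ref{lem:rep} and $L_j\preceq m_j$ give coverage. An arm accepted before epoch $\bar r$ has $\Delta_i\le c\le a$. An arm left in $S$ in epoch $\bar r$ has $\Delta_i\le2w_*-c=a$.

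\emph{Sample complexity.} Let $r_i$ be the first $r$ with $\theta_r\le\eta(g_i)$. It exists because $g_i\ge w_*$. The levels halve and $\theta_1>\bar\eta/2$, so
\begin{equation}\label{eq:level}
\eta(g_i)/2<\theta_{r_i}\le\eta(g_i).
\end{equation}
Suppose that $i\in S_{r+1}$. Lemma~\ref{lem:surv}(iii) and $w_r>w_*$ give $w_*\le g_i<w_r$. By the minimality of $w_r$, we get $\eta(g_i)<\theta_r$, that is, $r<r_i$. Hence $S_r\subseteq\{i:r_i\ge r\}$, and the latter set is an initial segment of $[K]$.

Epoch $r$ uses at most $2|S_r|n_r$ pulls, including the discarded ones. Using $k\log k\le\sum_{i\le k}\log(ei)$ in the oblivious case, we obtain
\[
N\le C\sum_{i=1}^K\sum_{r\le r_i}\theta_r^{-2}\log\frac{2\kappa_iMu_r}{\delta}.
\]
For $r=r_i-k$, we have $\theta_r^{-2}=4^{-k}\theta_{r_i}^{-2}$ and $u_r\le(1+k)u_{r_i}$. Summing over $k$ gives
\begin{equation}\label{eq:sum}
N\le C\sum_{i=1}^K\theta_{r_i}^{-2}\log\frac{2\kappa_iMu_{r_i}}{\delta}.
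\end{equation}
Now $r_i=1+\log_2(\theta_1/\theta_{r_i})$ and $\bar r+1-r_i=1+\log_2(\theta_{r_i}/\eta_*)$. With \eqref{eq:level}, these give $u_{r_i}\le\ell_i$, and \eqref{eq:new} follows.

Without $E$, the same count gives \eqref{eq:sum} with $\bar r$ in place of each $r_i$. Since $\theta_{\bar r}=\eta_*$ and $u_{\bar r}=1$, this is the worst-case bound. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

We first build two distributions whose medians are $w$ apart but whose contaminated versions are close.

\begin{lem}\label{lem:pair}
Let $w>0$ and $\xi>\max\{\eta(w),0\}$. There are $F_0,F_1\in C_{R,\bar t}$ with unique medians $0$ and $w$, and contaminations of the given type that are i.i.d.\ across rounds, whose observed laws satisfy
\[
\max\{\chi^2(\tilde F_0\|\tilde F_1),\chi^2(\tilde F_1\|\tilde F_0)\}\le A\xi^2.
\]
Here $A=32$ if $\xi\le1/8$, and $A=128/(1/2-\bar t)$ in general.
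\end{lem}

\begin{proof}
Suppose first that $\xi>1/8$, and put $p=(1/2-\bar t)/2$. Let $F_z$ have mass $1-p$ at $zw$ and mass $p$ at $(1-z)w$, for $z\in\{0,1\}$. All its quantiles with levels in $[1/2-\bar t,1/2+\bar t]$ equal $zw$, so $F_z\in C_{R,\bar t}$. Contaminate with an independent draw from $F_z$. Both divergences equal $(1-2p)^2/(p(1-p))\le1/p\le A\xi^2$.

From now on let $\xi\le1/8$.

\emph{The reward distributions.} Choose $v$ and $\zeta$ with
\[
\max\{\psi(w),2h\}<v<\min\{1,2h+\xi\},\qquad0<\zeta\le\min\{\tfrac12-\bar t,(v-\psi(w))/2\}.
\]
For $y\ge0$, let $G(y)=\sup\{t\in[0,\bar t]:R_\circ(t)\le y\}$. This function is nondecreasing and right-continuous. It satisfies $G(R(t))\ge t$, and $G(y)+G(w-y)\le\psi(w)$ for $0\le y\le w$. Define two distributions on $[0,w]$ by
\[
F_0(y)=\tfrac12+\zeta+G(y),\qquad F_1(y)=(F_0(y)-v)^+\qquad(0\le y<w),
\]
and $F_0(w)=F_1(w)=1$.

All quantiles of $F_0$ with levels in $(0,1/2]$ equal $0$. Also $F_0(R(t))>1/2+t$, so $Q_{R,F_0}(1/2+t)\le R(t)$. Hence $F_0\in C_{R,\bar t}$.

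For $0\le y<w$, the choice of $\zeta$ gives $F_1(y)\le\frac12-\zeta-G(w-y)$. So all quantiles of $F_1$ with levels in $[1/2,1)$ equal $w$. Also $F_1(y)<1/2-t$ for $y<w-R(t)$, so $Q_{L,F_1}(1/2-t)\ge w-R(t)$. Hence $F_1\in C_{R,\bar t}$.

\emph{The contaminations.} Let $U$ be uniform on $(0,1)$. Let $H_0$ and $H$ be the laws of $Q_{L,F_0}(U)$ given $U\le v$ and given $U>v$, respectively. Let $H_1$ be the point mass at $w$. Then $F_z=vH_z+(1-v)H$.

Under $F_z$, the adversary draws its replacements from $H_{1-z}$. For the first two adversaries, $B$ is independent of the reward, and
\[
\tilde F_z=(1-\epsilon)F_z+\epsilon H_{1-z}.
\]
The malicious adversary contaminates only draws from the component $H_z$, each with probability $\epsilon/v$. Then
\[
\tilde F_z=F_z+\epsilon(H_{1-z}-H_z)=(1-\epsilon/v)F_z+(\epsilon/v)F_{1-z}.
\]
In all cases, as measures,
\[
\tilde F_0-\tilde F_1=\lambda(v-2h)(H_0-H_1),\qquad\tilde F_z\ge\epsilon(H_0+H_1).
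\]

\emph{The divergence.} We claim that $\tilde F_z\ge(H_0+H_1)/16$. If $v>1/4$, then $\epsilon\ge h>(v-\xi)/2>1/16$, and the claim follows. If $v\le1/4$, then $H_0$ is the point mass at $0$. Each $F_z$ has mass at least $1/2$ at its own median, and hence the other has mass at least $1/2-v\ge1/4$ there. The formulas for $\tilde F_z$ then give mass at least $1/8$ at both $0$ and $w$.

Writing densities with respect to a common dominating measure, we conclude that
\[
\int\frac{(d\tilde F_0-d\tilde F_1)^2}{d\tilde F_z}\le16\xi^2\int\frac{(dH_0-dH_1)^2}{dH_0+dH_1}\le32\xi^2.\qedhere
\]
\end{proof}

We call this a \emph{$(w,\xi)$-pair}. Translating rewards and replacements by a common amount preserves membership in $C_{R,\bar t}$ and the divergences. When several pairs are used, $A$ denotes the largest of their constants.

All instances below are i.i.d.\ across rounds. We may therefore generate the observations of each arm from its own i.i.d.\ sequence \citep[Section~4.6]{ls}. Consider two such instances $\Pb$ and $\Pb'$, and an event $\mathcal A$ that depends on finitely many of the observations whose law differs. Let $\Lambda$ be the likelihood ratio of those observations under $\Pb'$ against $\Pb$. Then $\Pb'(\mathcal A)=\Ex[\Lambda1_{\mathcal A}]$, and the Cauchy--Schwarz inequality gives
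\begin{equation}\label{eq:cs}
\Pb(\mathcal A)^2\le\Pb'(\mathcal A)\,\Ex\Lambda^{-1}.
\end{equation}
Each independent observation whose law is switched within a $(w,\xi)$-pair multiplies $\Ex\Lambda^{-1}$ and $\Ex\Lambda^2$ by at most $e^{A\xi^2}$.

\paragraph{A two-arm block.}
Let $x,y>0$ and $w=(x+y)/2$, and take a $(w,\xi)$-pair. An \emph{$(x,y,\xi)$-block} has an upper and a lower arm, with independent objectives.
\begin{itemize}
\item In an \emph{ordinary} objective, the lower arm has law $F_0$ and the upper arm has law $F_1$ translated by $x-w$. The upper arm leads by $x$.
\item In a \emph{flipped} objective, the lower arm has law $F_1$ and the upper arm has law $F_0$ translated by $x-w$. The lower arm leads by $2w-x=y$.
\end{itemize}

\paragraph{Proof of part (i).}
Put $c'=\min\{a,c\}$, so that $(a+c')/2=\min\{a,(a+c)/2\}$. If $\eta((a+c')/2)>0$, run Q-PSI with $(a,c')$.

Otherwise, suppose that a PAC algorithm stops within $n$ on every instance, and fix $0<\xi\le1/8$. By right-continuity, there are $x>a$ and $y>c'$ with $\eta((x+y)/2)<\xi$. Take one $(x,y,\xi)$-block, and give all other arms very low constant rewards. Let all objectives be ordinary under $\Pb$ and flipped under $\Pb'$.

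Let $\mathcal A$ be the event that $N\le n$ and $P$ consists of the upper arm alone. Under $\Pb$ this is the only accurate set, so $\Pb(\mathcal A)\ge9/10$. Under $\Pb'$ it violates accuracy or coverage, because $y>c'$. So \eqref{eq:cs} gives $0.81\le\delta e^{64Mn\xi^2}$, which is false for small $\xi$. \qed

\paragraph{Many blocks.}
Let $M\ge2$ and $J=\lfloor K/2\rfloor$. Take $(x_j,y_j,\xi_j)$-blocks for $j\in[J]$, with $x_j>a$, $y_j>c$ and $\xi_1\le\dots\le\xi_J$. Translate block $j$ by $(jT,-jT,0,\dots,0)$. If $K$ is odd, add an arm with very low constant rewards.

For $z\in\{0,\dots,M\}^J$, let $\nu_z$ be the instance in which block $j$ has only objective $z_j$ flipped, or none if $z_j=0$. For large $T$, arms in different blocks neither dominate nor cover one another, and the gaps are attained within blocks. Both arms of block $j$ then have $\Gamma=x_j$ if $z_j=0$, and $\Gamma=\min\{x_j,y_j\}$ otherwise.

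If $z_j=0$, the lower arm has suboptimality gap $x_j>a$. Otherwise it is Pareto optimal and no other arm covers it. So an accurate set contains the lower arm of block $j$ if and only if $z_j\ne0$.

\begin{lem}\label{lem:blocks}
Consider an $(a,c,\delta)$-PAC algorithm with $\delta\le1/20$.
\begin{enumerate}
\item[(i)] If it stops within $n$ on $\nu_0$, then $\sum_j\xi_j^{-2}\log(M/\delta)\le18An$.
\item[(ii)] If it stops within $n$ on $\nu_z$ for all $z\in\{0,1\}^J$, then $\sum_j\xi_j^{-2}\log(jM/\delta)\le CAn$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $N_j$ count the pulls in block $j$.

(i) Work under $\nu_0$. Put $\Xi=\max\{M,1/(4\delta)\}$ and $t_j=\log\Xi/(2A\xi_j^2)$. Let $\mathcal A$ be the event that the algorithm stops with $N_j\le t_j$ and omits the lower arm of block $j$.

Let $\Lambda_d$ be the likelihood ratio for flipping objective $d$ of this block, computed from the first $\lfloor t_j\rfloor$ observations of each of its arms. The variables $\Lambda_1,\dots,\Lambda_M$ are independent with mean one, and
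\[
\Ex\Lambda_d^2\le\Xi,\qquad\Ex\Lambda_d^{-1}\le\Xi,\qquad\Ex[\Lambda_d1_{\mathcal A}]\le\delta.
\]
If $\Xi=1/(4\delta)$, then \eqref{eq:cs} gives $\Pb(\mathcal A)\le1/2$. If $\Xi=M$, the average $\bar\Lambda$ of the $\Lambda_d$ has variance at most one, and
\[
\Pb(\mathcal A)\le\Ex[\bar\Lambda1_{\mathcal A}]+\Ex(1-\bar\Lambda)^+\le\delta+\tfrac12\Ex|1-\bar\Lambda|\le\delta+\tfrac12.
\]
In both cases, $\Pb(N\le n,\,N_j>t_j)\ge\frac{19}{20}-\delta-\Pb(\mathcal A)\ge\frac13$. Therefore
\[
n\ge\Ex[N1_{\{N\le n\}}]\ge\tfrac13\sum_jt_j.
\]
Since $\Xi\ge5$, we have $M/\delta\le4\Xi^2\le\Xi^3$, which proves (i).

(ii) Draw $z$ uniformly from $\{0,1\}^J$ and halt the algorithm after at most $n$ pulls. Its output determines $z$ correctly with probability at least $9/10$.

Let $V_j$ be the log-likelihood ratio of the observations from block $j$, for the true value $z_j$ against $1-z_j$. The likelihood factorizes over blocks, so the $z_j$ are independent given the transcript. The less likely value of $z_j$ has posterior probability $p_j=1/(1+e^{|V_j|})$. Thus
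\[
\tfrac9{10}\le\Ex\prod_j(1-p_j)\le\Ex e^{-\sum_jp_j}.
\]
It follows that $\Pb(\sum_jp_j>1)\le0.1/(1-e^{-1})<1/5$.

Put $\omega_j=\xi_j^{-2}$ and $\Omega=\sum_j\omega_j$. The weights are nonincreasing, so $\Omega\ge j\omega_j$. When $\sum_jp_j\le1$, Gibbs' inequality gives
\[
\sum_j\omega_j\log(1/p_j)\ge\sum_j\omega_j\log(\Omega/\omega_j)\ge\sum_j\omega_j\log j.
\]
The left side is always nonnegative, so its expectation is at least $\frac45\sum_j\omega_j\log j$.

On the other hand, $\log(1/p_j)\le\log2+|V_j|\le\log2+V_j+2e^{-V_j-1}$. We have $\Ex e^{-V_j}=1$. The chain rule for relative entropy and the inequality $\mathrm{KL}\le\chi^2$ give $\Ex V_j\le A\xi_j^2\,\Ex N_j$. Hence
\[
\tfrac45\sum_j\omega_j\log j\le2\Omega+A\sum_j\Ex N_j\le2\Omega+An.
\]
Part (i) gives $\Omega\le18An$. Adding the bound of part (i) completes the proof.
\end{proof}

\paragraph{Proof of part (ii).}
The upper bound is in Theorem~\ref{thm:upper}. For the lower bound, take $x_j=a+\zeta$, $y_j=c+\zeta$ and $\xi_j=2\eta_*$. By right-continuity, these blocks exist for small $\zeta>0$. Apply Lemma~\ref{lem:blocks}(ii), and note that $K\log(KM/\delta)\le C\sum_{j\le J}\log(jM/\delta)$. If $\eta_*\le1/16$, then $A=32$. \qed

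\subsection{Proof of Theorem \ref{thm:gaps}}

(i) We use two families of blocks, with $\zeta>0$ small enough for them to exist. First take
\[
x_j=\gamma_{2j}+\zeta,\qquad y_j=c+\zeta,\qquad\xi_j=2\eta((\gamma_{2j}+c)/2).
\]
Then $\nu_0$ satisfies the gap condition, and Lemma~\ref{lem:blocks}(i) applies. Next take
\[
x_j=y_j=\gamma_{2j}+\zeta,\qquad\xi_j=2\eta(\gamma_{2j}).
\]
Then every $\nu_z$ satisfies the gap condition, and Lemma~\ref{lem:blocks}(ii) applies.

To pass from blocks to arms, charge index $i$ to block $j=\max\{1,\lfloor i/2\rfloor\}$. Each block is charged at most three times, and $\gamma_i\ge\gamma_{2j}$. Also $\log i\le\log(3j)\le\log(jM/\delta)$. Adding the two bounds proves (i).

(ii) Since $\eta_*>0$, we have $W\le w_*\le a$. Let $I=\{i:\Delta_i>a\}$, which we may assume is nonempty. For $i\in I$ we have $\Delta_i+c-W>w_*$, so $\xi_i:=2\eta(\Delta_i+c-W)$ is positive. Put
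\[
t_i=\frac{\log(1/(8\delta))}{A\xi_i^2},\qquad\bar n=\frac13\sum_{i\in I}t_i.
\]
Choose $\zeta>0$ so small that $y_i:=\Delta_i+c-W+2\zeta$ satisfies $\eta(y_i)<\xi_i$ for all $i\in I$. Put $y_0=(W-\zeta)^+$. Choose $0<\xi_0\le1/8$ with $e^{A\xi_0^2K\bar n}\le2$.

We drive all objectives of an arm by one scalar triple $(Y,B,Z)$, translated in each objective to give the prescribed median. An arm $i\in I$ uses $F_0$ from a $(y_i,\xi_i)$-pair. An arm outside $I$ uses $F_1$ from a $(y_0,\xi_0)$-pair, which exists when $y_0>0$ because then $\eta(y_0)\le0$. If $y_0=0$, such arms have constant rewards and are left unchanged below. Call this instance $\Pb$.

Fix $i\in I$. Form $\Pb'$ by switching arm $i$ to $F_1$ and all arms outside $I$ to $F_0$. This raises $m_i$ by $y_i$ and lowers the medians outside $I$ by $y_0$. For $j\notin I$, the new value of $\mu(i,j)$ is at most $\Delta_i-y_i-y_0<-c$.

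For $j\in I\setminus\{i\}$, the inequality $\mu(i,j)+\mu(j,p)\le\mu(i,p)$ gives $\mu(i,j)\le\Delta_i-\Delta_j<\Delta_i-W$. The new value is again below $-c$. So under $\Pb'$ arm $i$ is Pareto optimal and no other arm covers it. It must be returned under $\Pb'$, and it must be omitted under $\Pb$.

Suppose that the algorithm stops within some $n<\bar n$ under $\Pb$. Apply \eqref{eq:cs} to the event that $N\le n$, that arm $i$ is pulled at most $t_i$ times, and that $i\notin P$. Here $\Ex\Lambda^{-1}\le2/(8\delta)$, so this event has probability at most $1/2$ under $\Pb$. Hence, with probability at least $\frac{19}{20}-\delta-\frac12>\frac13$, we have $N\le n$ and arm $i$ is pulled more than $t_i$ times.

Summing over $i\in I$ gives $n\ge\Ex[N1_{\{N\le n\}}]\ge\bar n$, a contradiction. Finally, $\log(1/(8\delta))\ge\frac14\log(1/\delta)$ for $\delta\le1/20$. \qed

\subsection{Proofs of Corollaries \ref{cor:pareto} and \ref{cor:lin}}

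For $(a,c)=(2D+\alpha,2D)$, we have $w_*=2D+\alpha/2$ and $g_i=2D+\Gamma_i^\alpha/2$. For $x\ge\alpha$, put $s=t=h+1/\sqrt{\beta\tau_{(x)}}\le\bar t$. Then $R(s)+R(t)\le2D+2x/5$, so
\[
\eta(2D+x/2)\ge\frac{2}{\sqrt{\beta\tau_{(x)}}}=\frac{\bar\eta}{\sqrt{\tau_{(x)}}}.
\]
Thus $\eta_*>0$, $\eta(g_i)^{-2}\le\beta\tau_{(\Gamma_i^\alpha)}/4$ and $\ell_i\le2+\log_2\tau_{(\Gamma_i^\alpha)}$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:good} give Corollary~\ref{cor:pareto}.

If $R(t)=bt$, then $\psi(w)=\min\{w/b,2\bar t\}$. So $\eta(2D+x/2)=\min\{x/(2b),2/\sqrt\beta\}$, which gives Corollary~\ref{cor:lin}. \qed

\subsection{Proof of Corollary \ref{cor:subg}}

(i) Since $\log100\le9\log2$, we have $R_{\rm sg}(0.49)\le2R_{\rm sg}(0)\le2D$. Thus $(0.49,0)$ is feasible for $2D$, and $\eta(2D)\ge0.49-2h\ge0.09$. Apply Theorem~\ref{thm:upper} with $a=c=2D$.

(ii) Let $Y\sim F$ have variance at most $\sigma^2$, let $m$ be a median, and let $y=Q_{R,F}(1/2+t)$. Then $\Pb(Y\le m)\ge1/2$ and $\Pb(Y\ge y)\ge1/2-t$. If $y>m$, these events are disjoint, and the Cauchy--Schwarz inequality gives
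\[
\sigma^2\ge\tfrac12\big((\Ex Y-m)^+\big)^2+(\tfrac12-t)\big((y-\Ex Y)^+\big)^2\ge\frac{(y-m)^2}{2+1/(1/2-t)}.
\]
The lower quantiles are handled symmetrically. So $F\in C_{R,\bar t}$ for every $\bar t<1/2$, with
\[
R(t)=2\sigma\sqrt{\frac{1-t}{1-2t}}.
\]
Choose $\bar t>2h$. Lemma~\ref{lem:eta} gives $W\le R(2h)<a$, so Theorem~\ref{thm:upper} applies with $c=a$.

For the converse, consider the two laws on $\{0,2\sigma\}$ with masses $(\frac12+h,\frac12-h)$ and $(\frac12-h,\frac12+h)$. Their medians are $0$ and $2\sigma$, and both are $\sigma$-subgaussian by Hoeffding's lemma. Each adversary can turn either law into the uniform law on $\{0,2\sigma\}$. The first two replace with the lighter point, since $(1-\epsilon)(\frac12+h)=\frac12$. The malicious one moves mass $\epsilon=h$ from the heavier point to the lighter.

Give arms $1$ and $2$ these two laws in every objective, and give the other arms very low constant rewards. Exchanging arms $1$ and $2$ leaves the law of the observations unchanged. For $a<2\sigma$, the only accurate set is $\{2\}$ before the exchange and $\{1\}$ after it. Every algorithm therefore errs with probability at least $1/2$ on one of the two instances. \qed

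\end{document}
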